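# Stabilized ADMM for Sparse PCA: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse principal component analysis (SPCA) can be posed as an $\ell_1$-regularized problem on the Stiefel manifold. For this problem, Tan et al. introduced a stabilized ADMM (SADMM) with two penalties $\rho$ and $\gamma$. Their main theorem asserts that the steps vanish when $\|X^{\mathsf T}X\|_F\le\rho$ and that all cluster points are stationary. We show that **both assertions are false as stated, so the theorem has no proof at full strength**. Counterexamples exist for every number of components and every choice of the parameters. We then recover both conclusions for the unchanged algorithm when $\rho\ge\gamma$, $\gamma$ exceeds a threshold independent of $\rho$, and a local error bound holds. The proof consists of three elementary lemmas. The error bound holds for all data with one component, for almost all data with two, and under a rank condition in general.

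**Index Terms**—Sparse PCA, Stiefel manifold, ADMM, Convergence, Counterexample

## 1 Introduction

Sparse PCA [3] looks for orthonormal loadings that explain much of the variance while using few features. For data $X\in\mathbb R^{n\times d}$ and a weight $\lambda>0$, a standard model is

$$\min_{V\in\mathcal M_r}\ -\tfrac12\|XV\|_F^2+\lambda\|V\|_1,\qquad \mathcal M_r=\{V\in\mathbb R^{d\times r}:V^{\mathsf T}V=I\}.\tag{1}$$

ADMM treats the constraint and the $\ell_1$ term in separate blocks. Tan et al. [9] give the first block an increasing penalty $\rho$ and the second a fixed penalty $\gamma$, which keeps the shrinkage level constant. Their Theorem 2 states global subsequential convergence of this method.

However, that theorem places no condition on $\lambda/\gamma$. When this ratio is large, shrinkage erases the loadings, and $\rho$ then has no effect on the iteration. A correct theorem therefore needs different hypotheses.

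This paper makes three contributions.

- We disprove both parts of [9, Theorem 2], using the SVD initialization recommended there.
- We give a short, self-contained proof of both conclusions under corrected hypotheses. It is uniform over all ratios $\rho/\gamma\ge1$.
- We verify the added error bound in several cases. For $r=1$ it is automatic, and the dependence of our threshold on $\lambda$ and $d$ is optimal up to a constant.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the two theorems, Section 5 gives examples of the error bound, and Section 6 concludes. The proofs are in Appendices A–C.

## 2 Related Studies

Splitting methods for orthogonality constraints were proposed by Lai and Osher [5] and Kovnatsky et al. [4], without convergence proofs. The analysis of Wang et al. [10] covers compact manifolds when the objective is smooth. Li et al. [6] and Yuan [12] obtained guarantees by smoothing the regularizer. Si et al. [8] used a modified multiplier update under a compatibility condition, which the $\ell_1$ norm satisfies only for $r=1$.

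The closest work is by Lin et al. [7]. They proved convergence of ADMM with a single large penalty for a much broader class of problems, under a condition called graph subtransversality. Their Theorem 3.2 gives convergence for (1) under that condition when $\rho=\gamma$. Their Proposition A.1 gives a smooth loss with $\ell_1$ regularization, with $d=8$ and $r=4$, for which ADMM fails for all large penalties. A two-cycle of ADMM on a different nonconvex problem appears in [11].

Our positive result owes several ideas to [7]: the error bound, comparison with a nearby feasible point, the use of the residual in a potential function, and weighted summation by parts. Monotonicity of the residual in convex ADMM is due to He and Yuan [2], and Lemma 1 adapts the usual augmented Lagrangian estimate.

Our analysis differs from [7] in two respects. 1) It handles unequal penalties, through a potential that gives extra weight to the tangential residual. 2) It uses the compactness and explicit geometry of (1), so it needs no prox-regularity theory or exit-time argument. We have not seen the supplementary proof of [9], and we use no lemma from any of these papers.

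## 3 Notations

We write $\|\cdot\|$ for the Frobenius norm and set

$$A=X^{\mathsf T}X,\qquad f(V)=-\tfrac12\|XV\|^2,\qquad g(V)=\lambda\|V\|_1 .$$

The relation $\Omega\in\partial g(\Upsilon)$ means that $|\Omega_{ij}|\le\lambda$, with $\Omega_{ij}=\lambda\,\mathrm{sign}(\Upsilon_{ij})$ whenever $\Upsilon_{ij}\ne0$. The map $\partial g$ is monotone and has a closed graph.

For $V\in\mathcal M_r$, the normal and tangent projections are $N_VZ=V\,\mathrm{sym}(V^{\mathsf T}Z)$ and $P_VZ=Z-N_VZ$, where $\mathrm{sym}(S)=(S+S^{\mathsf T})/2$. For $V,W\in\mathcal M_r$,

$$\|P_VZ-P_WZ\|\le2\|V-W\|\,\|Z\|,\qquad \|N_V(W-V)\|\le\tfrac12\|W-V\|^2.\tag{2}$$

The first bound follows from the formula for $N_V$. The second follows from $2\,\mathrm{sym}(V^{\mathsf T}(W-V))=-(W-V)^{\mathsf T}(W-V)$.

A triple $(V,\Upsilon,\Omega)$ is *stationary* if

$$\Upsilon=V\in\mathcal M_r,\qquad \Omega\in\partial g(V),\qquad P_V(\Omega-AV)=0 .$$

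A point $V$ is stationary for (1) if it is the first entry of such a triple.

## 4 SADMM on the Stiefel Manifold

### 4.1 The Algorithm and the Published Claim

SADMM [9, Algorithm 2] takes $\gamma>0$, $0<\rho_0\le\rho_{\max}<\infty$ and $\beta\in(1,2)$. Starting from $V_0$, $\Upsilon_0$ and $\Omega_0=0$, it iterates

$$\begin{aligned}
V_{t+1}&\in\arg\min_{V\in\mathcal M_r}\ f(V)+\langle\Omega_t,V\rangle+\tfrac{\rho_t}2\|V-\Upsilon_t\|^2,\\
\Upsilon_{t+1}&=\arg\min_{\Upsilon}\ g(\Upsilon)-\langle\Omega_t,\Upsilon\rangle+\tfrac\gamma2\|V_{t+1}-\Upsilon\|^2,\\
\Omega_{t+1}&=\Omega_t+\gamma(V_{t+1}-\Upsilon_{t+1}),\qquad \rho_{t+1}=\min(\beta\rho_t,\rho_{\max}).
\end{aligned}\tag{3}$$

The second step soft-thresholds $V_{t+1}+\Omega_t/\gamma$ at level $\lambda/\gamma$. Theorem 2 of [9] claims the following, with $\|X^{\mathsf T}X\|\le\rho$ as its only hypothesis.

**(i)** $\|V_{t+1}-V_t\|^2+\|\Upsilon_{t+1}-\Upsilon_t\|^2+\|\Omega_{t+1}-\Omega_t\|^2\to0$.

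**(ii)** Every cluster point of $(V_t,\Upsilon_t,\Omega_t)$ is stationary.

### 4.2 Failure of the Claim

Let $\mathcal P$ be the set of minimizers of $f$ on $\mathcal M_r$, that is, the ordinary PCA solutions. The SVD initialization of [9] takes $V_0\in\mathcal P$.

**Theorem 1.** *(Counterexample) Start (3) from $V_0\in\mathcal P$, $\Upsilon_0\in\{0,V_0\}$ and $\Omega_0=0$, and break ties arbitrarily.*

*(a) Suppose that $\gamma|W_{ij}|\le\lambda$ for all $W\in\mathcal P$ and all $i,j$. This holds for every $X$ if $\gamma\le\lambda$. Then, for all $t\ge1$,*

$$V_t\in\mathcal P,\qquad\Upsilon_t=0,\qquad\|\Omega_{t+1}-\Omega_t\|^2=\gamma^2r .$$

*Thus (i) and (ii) both fail, however large $\rho_t$ is.*

*(b) For all $r,\lambda,\gamma,\rho_0$, there is an $X$ with $\|X^{\mathsf T}X\|\le\rho_0$ to which (a) applies and for which no cluster point of $V_t$ is stationary for (1).*

Appendix A contains the proof. Part (b) refutes (ii) even if it is read as a statement about $V_t$ alone. A small instance is $X=(3/5,\ 4/5)$ with $r=\lambda=\gamma=1$ and any $\rho_0\ge1$. These values of $\lambda$ and $\gamma$ belong to the experimental grid of [9].

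### 4.3 Convergence Analysis

Theorem 1 forces a lower bound on $\gamma$. We also use the following property of problem (1), which does not involve the algorithm. It is the subtransversality condition of [7] with the requirement on normal vectors omitted.

**Assumption 1.** Every stationary triple has a neighborhood and a constant $K$ with the following property. For each $(V,\Upsilon,\Omega)$ in the neighborhood with $V\in\mathcal M_r$ and $\Omega\in\partial g(\Upsilon)$, there are $\bar V\in\mathcal M_r$ and $\bar\Omega\in\partial g(\bar V)$ such that

$$\|\bar V-\Upsilon\|+\|\bar\Omega-\Omega\|\le K\|V-\Upsilon\|.\tag{4}$$

**Theorem 2.** *(Corrected convergence theorem) Under Assumption 1, there is a number $\gamma_*$, depending only on $X$, $\lambda$ and $r$, such that the following holds. If $\rho_{\max}\ge\gamma\ge\gamma_*$, then from any initialization the iterates (3) are bounded and satisfy (i) and (ii). Moreover, the sequence in (i) is summable.*

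Appendix B contains the proof.

## 5 Examples Satisfying the Error Bound

**Proposition 1.** *Assumption 1 holds in each of the following cases.*

*(a) $r=1$ and $X$ is arbitrary. In this case one can take $\gamma_*=c\,(\|X^{\mathsf T}X\|+\lambda\sqrt d)$ with an absolute constant $c$.*

*(b) $r$ is arbitrary and, at each stationary point $V^*$, the only symmetric $S$ for which $V^*S$ vanishes on the support of $V^*$ is $S=0$.*

*(c) $r=2$, $\lambda$ is fixed, and $X$ lies outside a set of Lebesgue measure zero.*

Appendix C contains the proof. Case (a) covers each subproblem of the deflation variant in [9]. Its term $\lambda\sqrt d$ is necessary up to a constant, since the example in Appendix A with $r=1$ fails for every $\gamma\le\lambda\sqrt{d/2}$. Condition (b) is the familiar transversality of the manifold and the sparsity pattern; see [1]. Case (c) also covers loadings with disjoint supports, where transversality fails.

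## 6 Conclusions

The convergence theorem of [9] is false as published. Its conclusions hold when $\rho_{\max}\ge\gamma\ge\gamma_*$, for all data if $r=1$, for almost all data if $r=2$, and under Assumption 1 for every $r$.

We have not treated $\rho_{\max}<\gamma$, and we do not know whether Assumption 1 can be removed for the quadratic loss in (1). For general smooth losses, large penalties alone are insufficient [7, Proposition A.1].

## Appendix A: Proof of Theorem 1

**(a)** Since $\|V\|^2=r$ on $\mathcal M_r$, the first step of (3) minimizes

$$f(V)+\langle\Omega_t-\rho_t\Upsilon_t,V\rangle .$$

At $t=0$, the point $V_0$ minimizes both terms. Hence every minimizer does, and $V_1\in\mathcal P$.

Suppose that $\Omega_t=0$ and $W:=V_{t+1}\in\mathcal P$. Thresholding gives $\Upsilon_{t+1}=0$, so $\Omega_{t+1}=\gamma W$. The next step minimizes $f(V)+\gamma\langle W,V\rangle$. The point $-W$ minimizes the first term and is the unique minimizer of the second. Therefore

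$$V_{t+2}=-W,\qquad\Upsilon_{t+2}=0,\qquad\Omega_{t+2}=0 .$$

The following step minimizes $f$, so $V_{t+3}\in\mathcal P$ and the argument repeats. Every cluster point has $\Upsilon^*=0\ne V^*$ and $V^*\in\mathcal P$.

**(b)** Choose an integer $m$ with $\gamma\le\lambda\sqrt m$, and choose $\varepsilon>0$ with $\varepsilon^2\sqrt r\le\rho_0$. Put

$$w=\frac{(3,4,\dots,3,4)^{\mathsf T}}{5\sqrt m}\in\mathbb R^{2m},\qquad X=\varepsilon\,(I_r\otimes w)^{\mathsf T}.$$

Then $\|X^{\mathsf T}X\|=\varepsilon^2\sqrt r$ and $\mathcal P=\{Q\otimes w:Q\in\mathbb R^{r\times r},\ Q^{\mathsf T}Q=I\}$. All entries of these matrices have modulus at most $1/\sqrt m$, so (a) applies.

Suppose that $V=Q\otimes w$ is stationary. Then some $\Omega\in\partial g(V)$ has the form $AV+VS$. Its columns lie in the range of $I_r\otimes w$, so each of its $2m\times1$ blocks is a multiple of $w$. But a block with $Q_{ij}\neq0$ must equal $\pm\lambda(1,\dots,1)^{\mathsf T}$, a contradiction. ∎

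## Appendix B: Proof of Theorem 2

### B.1 Preliminaries

Dividing $A,\lambda,\gamma,\rho_t,\Omega_t$ by a common positive number does not change $V_t$ or $\Upsilon_t$, and it preserves Assumption 1. We may therefore assume

$$\|A\|+\lambda\sqrt{dr}=1 .$$

For every subgradient $\Omega$ of $g$ and every $V$ in the convex hull of $\mathcal M_r$, we then have $\|\Omega\|\le1$ and $\|\Omega-AV\|\le1$. In particular, $f+\langle\Omega,\cdot\rangle$ is $1$-Lipschitz on $\mathcal M_r$.

There are uniform constants $K,\delta>0$ such that a pair satisfying (4) exists whenever

$$V\in\mathcal M_r,\quad\Omega\in\partial g(\Upsilon),\quad\|V-\Upsilon\|\le\delta,\quad\|P_V(\Omega-AV)\|\le\delta.\tag{5}$$

Otherwise, triples violating this statement with $K=k$ and $\delta=1/k$ would accumulate at a stationary triple, contradicting Assumption 1.

We discard finitely many iterations and renumber, so that $\rho_t=\rho:=\rho_{\max}$ and all relations below hold from the start. Put $\kappa=\gamma/\rho\in(0,1]$, $P_t=P_{V_t}$, $N_t=N_{V_t}$, and

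$$E_t=V_t-\Upsilon_t,\quad B_t=\Upsilon_t-\Upsilon_{t-1},\quad D_t=V_{t+1}-V_t,\quad U_t=V_t-\Upsilon_{t-1}.$$

Thus $U_t=E_t+B_t$ and $U_{t+1}=E_t+D_t$. Write

$$e_t=\|E_t\|,\qquad b_t=\|B_t\|,\qquad u_t=\|U_t\|,\qquad p_t=\|P_tU_t\|.$$

The multiplier update and the optimality conditions in (3) give

$$\gamma E_t=\Omega_t-\Omega_{t-1},\qquad\Omega_t\in\partial g(\Upsilon_t),\qquad\rho P_tU_t=-P_t(\Omega_{t-1}-AV_t).\tag{6}$$

Monotonicity of $\partial g$ gives $\langle E_t,B_t\rangle\ge0$. Hence $e_t,b_t\le u_t$ and $e_t^2\le\langle E_t,U_t\rangle$.

Comparing $V_{t+1}$ with $V_t$ in the first subproblem gives

$$f(V_{t+1})+\langle\Omega_t,V_{t+1}\rangle+\tfrac\rho2u_{t+1}^2\le f(V_t)+\langle\Omega_t,V_t\rangle+\tfrac\rho2e_t^2=:\mathcal L_t.\tag{7}$$

Consequently $\frac\rho2(u_{t+1}^2-e_t^2)\le\|D_t\|\le u_{t+1}+e_t$, so $u_{t+1}\le e_t+2/\rho$. Together with (6), this shows that the iterates are bounded and that

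$$e_t\le2/\gamma,\qquad u_t\le4/\gamma,\qquad\|D_t\|\le6/\gamma.\tag{8}$$

Below, sums run over $1\le t\le T$. The symbol $O(\cdot)$ hides only absolute constants. The symbol "const" denotes a number independent of $T$, which may depend on $\gamma$ and $\rho$. We take $\gamma$ larger than $4/\delta$ and than a sufficiently large absolute constant.

### B.2 Three Estimates

**Lemma 1.** $\sum b_t^2\le2\kappa\sum e_t^2+\mathrm{const}$.

*Proof.* We have $\langle\Omega_t,\Upsilon_{t-1}\rangle\le g(\Upsilon_{t-1})=\langle\Omega_{t-1},\Upsilon_{t-1}\rangle$, and therefore

$$\langle\Omega_t-\Omega_{t-1},V_t\rangle\le\gamma\langle E_t,U_t\rangle .$$

Add this to (7) at index $t-1$ and expand $U_t=E_t+B_t$:

$$\mathcal L_t-\mathcal L_{t-1}\le\gamma e_t^2-\tfrac\rho2b_t^2-(\rho-\gamma)\langle E_t,B_t\rangle\le\gamma e_t^2-\tfrac\rho2b_t^2 .$$

Since $\mathcal L_t$ is bounded, summation proves the claim. ∎

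**Lemma 2.** *Let $s_t=\|P_tE_t\|+\|N_tB_t\|+b_t/\gamma$. Then*

$$\|U_{t+1}-U_t\|=O(s_t),\qquad|p_{t+1}-p_t|=O(\kappa s_t),\qquad\sum s_t^2\le O(1/\gamma)\sum b_t^2+\mathrm{const}.$$

*Proof.* We omit the index $t$. Subtract consecutive instances of the last identity in (6). By (2),

$$P_{t+1}U_{t+1}=PU-\kappa PE+O(\|D\|/\rho).\tag{9}$$

By (2) and (8), both $(P_{t+1}-P)U_{t+1}$ and $ND$ are $O(\|D\|/\gamma)$. Substituting $U_{t+1}=E+D$ and $U=E+B$ into (9) thus gives

$$D=PB-\kappa PE+O(\|D\|/\gamma).\tag{10}$$

Put $h=b+\|PE\|$. As $\gamma$ is large, (10) gives $\|D\|\le2h$. Also $h/\gamma\le s$. The first claim now follows from (10) and $U_{t+1}-U=D-B$. The second follows from (9).

For the third claim, $\langle E,B\rangle\ge0$ gives

$$u_{t+1}^2-u^2\le2\langle E,D\rangle+\|D\|^2-b^2 .$$

By (2) and (8), $\langle E,D\rangle=\langle PE,D\rangle+O(h^2/\gamma)$. Inserting (10), we obtain

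$$u_{t+1}^2-u^2\le2(1-\kappa)\langle PE,PB\rangle-\kappa(2-\kappa)\|PE\|^2-\|NB\|^2+O(h^2/\gamma).\tag{11}$$

Next, take squared norms in (9), noting that $\|PU-\kappa PE\|\le h$:

$$\kappa^{-1}(p_{t+1}^2-p^2)=-2\langle PE,PB\rangle-(2-\kappa)\|PE\|^2+O(h^2/\gamma).\tag{12}$$

Add $1-\kappa$ times (12) to (11). The cross terms cancel, so the nonnegative potential $\Psi_t=u_t^2+(\kappa^{-1}-1)p_t^2$ satisfies

$$\begin{aligned}\Psi_{t+1}-\Psi_t&\le-(2-\kappa)\|PE\|^2-\|NB\|^2+O(h^2/\gamma)\\&\le-\tfrac12\|PE\|^2-\|NB\|^2+O(b^2/\gamma).\end{aligned}$$

Summation proves the third claim. ∎

**Lemma 3.** *With a constant $C$ depending only on $K$ and $\delta$,*

$$\sum e_t^2\le C\sum\Big[(u_t+p_t/\kappa)\,s_t+u_t^2/\gamma\Big]+\mathrm{const}.$$

*Proof.* First suppose that $\rho p_t\le\delta$. By (6) and (8), the triple $(V_t,\Upsilon_{t-1},\Omega_{t-1})$ satisfies (5). Take $\bar V,\bar\Omega$ from (4). Then $\bar V$ lies within $(K+1)u_t$ of both $V_t$ and $\Upsilon_t$. By (2) and (8),

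$$\langle E_t,V_t-\bar V\rangle\le(K+1)u_ts_t+(K+1)^2u_t^2/\gamma .$$

Monotonicity gives $\langle\Omega_t-\bar\Omega,\bar V-\Upsilon_t\rangle\le0$, so

$$\gamma\langle E_t,\bar V-\Upsilon_t\rangle\le\langle\bar\Omega-\Omega_{t-1},\bar V-\Upsilon_t\rangle\le(K+1)^2u_t^2 .$$

Together these yield

$$e_t^2\le(K+1)u_ts_t+2(K+1)^2u_t^2/\gamma.\tag{13}$$

If instead $\rho p_t>\delta$, then

$$e_t^2\le\frac{\rho p_t}\delta\langle E_t,U_t\rangle=\frac1{\delta\kappa}\langle\Omega_t-\Omega_{t-1},p_tU_t\rangle.\tag{14}$$

The right sides of (13) and (14) are always nonnegative, so their sum bounds $e_t^2$ for every $t$. Summation by parts and $\|\Omega_t\|\le1$ give

$$\sum\langle\Omega_t-\Omega_{t-1},p_tU_t\rangle\le\sum\|p_{t+1}U_{t+1}-p_tU_t\|+\mathrm{const}.$$

Since $s_t\le3u_t$, Lemma 2 gives $u_{t+1}=O(u_t)$, and hence

$$\|p_{t+1}U_{t+1}-p_tU_t\|\le p_t\|U_{t+1}-U_t\|+|p_{t+1}-p_t|\,u_{t+1}=O\big((p_t+\kappa u_t)s_t\big).$$

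Combining these bounds proves the lemma. ∎

### B.3 Completion of the Proof

For a sequence $x_t$, write $|x|_T=(\sum x_t^2)^{1/2}$. Suppose that $|e|_T\to\infty$. For all large $T$, the constants in Lemmas 1 and 2 can be absorbed, giving

$$|b|_T\le2\sqrt\kappa\,|e|_T,\qquad|s|_T=O\big(\sqrt{\kappa/\gamma}\big)\,|e|_T .$$

Since $u_t\le e_t+b_t$ and $p_t\le b_t+s_t$, we also have $|u|_T\le3|e|_T$ and $|p|_T=O(\sqrt\kappa)\,|e|_T$. Lemma 3 and the Cauchy–Schwarz inequality now give

$$|e|_T^2\le O\big(C/\sqrt\gamma\big)\,|e|_T^2+\mathrm{const}.$$

This is impossible once $\gamma$ exceeds a threshold $\gamma_*$ depending only on $K$ and $\delta$.

Thus $e_t$ is square summable, and by Lemma 1 so is $b_t$. The same follows for $u_t$, for $\|\Omega_t-\Omega_{t-1}\|=\gamma e_t$, and for $\|D_t\|\le u_{t+1}+e_t$. This proves (i), with summability.

Finally, $V_t-\Upsilon_t\to0$, $\Omega_t\in\partial g(\Upsilon_t)$, and by (6),

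$$P_t(\Omega_t-AV_t)=\gamma P_tE_t-\rho P_tU_t\to0 .$$

Passing to the limit along any convergent subsequence proves (ii). ∎

## Appendix C: Proof of Proposition 1

In each case, we obtain $\bar V$ by multiplying the entries of $\Upsilon$ by nonnegative numbers. We can then take $\bar\Omega=\Omega$. Note that $\|\Upsilon^{\mathsf T}\Upsilon-I\|\le3\|V-\Upsilon\|$ when $\|V-\Upsilon\|\le1$.

**(a)** If $\|V-\Upsilon\|\le1/2$, take $\bar V=\Upsilon/\|\Upsilon\|$. Then $\|\bar V-\Upsilon\|=|1-\|\Upsilon\||\le\|V-\Upsilon\|$. So $K=1$ and $\delta=1/2$ work in (5), and the normalized threshold is an absolute constant. Undoing the normalization gives the stated $\gamma_*$.

**(b)** Consider the map $H\mapsto2\,\mathrm{sym}(V^{*\mathsf T}H)$ on matrices supported in the support of $V^*$. By hypothesis its adjoint is injective, so it maps onto the symmetric matrices. Restrict $H$ to a subspace on which it is bijective. By the inverse function theorem,

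$$(\Upsilon,H)\mapsto\big(\Upsilon,(\Upsilon+H)^{\mathsf T}(\Upsilon+H)\big)$$

is locally invertible at $(V^*,0)$ with a Lipschitz inverse. Compare the preimages of $(\Upsilon,I)$ and $(\Upsilon,\Upsilon^{\mathsf T}\Upsilon)$. This gives $\bar V=\Upsilon+H\in\mathcal M_r$, with $\|H\|$ at most a constant times $\|\Upsilon^{\mathsf T}\Upsilon-I\|$. Only entries bounded away from zero have changed, so the signs are preserved for $\Upsilon$ near $V^*$.

**(c)** Let $(V^*,V^*,\Omega^*)$ be stationary, with $V^*=[v_1,v_2]$.

Suppose first that some row of $V^*$ has two nonzero entries. If $V^*S$ vanishes on the support of $V^*$, then $S_{jj}=\langle v_j,(V^*S)_{:j}\rangle=0$ for $j=1,2$. That row then forces $S_{12}=0$. Hence the argument of (b) applies at this triple.

Otherwise the columns have disjoint supports. Let $J$ be the support of $v_1$, let $v=(v_1)_J$, and let $X_J$ be the corresponding columns of $X$. Stationarity gives, for some real $\mu$,

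$$(X_J^{\mathsf T}X_J-\mu I)v=\lambda\,\mathrm{sign}(v),\qquad\|v\|=1.\tag{15}$$

It also gives $\Omega^*_{i1}=\langle X_{:i},X_Jv\rangle$ on every zero row $i$ of $V^*$.

For almost every $X_J$, the nonzero eigenvalues of $X_J^{\mathsf T}X_J$ are simple. In that case (15) allows only finitely many vectors $X_Jv$. To see this, fix the sign vector $\sigma=\mathrm{sign}(v)$.

- If $\mu$ is not an eigenvalue, it determines $v$ and solves $\lambda^2\|(X_J^{\mathsf T}X_J-\mu I)^{-1}\sigma\|^2=1$. This rational equation has finitely many roots.
- Each nonzero eigenvalue $\mu$ allows at most two unit vectors $v$.
- All solutions with $\mu=0$ have the same $X_Jv$.

For $i\notin J$, the equation $|\langle X_{:i},X_Jv\rangle|=\lambda$ therefore confines $X_{:i}$ to finitely many hyperplanes determined by $X_J$. Apply Fubini's theorem and take the finite union over $J$ and $i$. For almost every $X$, every stationary triple with disjoint supports then has $|\Omega^*_{i1}|<\lambda$ on all zero rows.

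Near such a triple, $\Upsilon_{i1}=0$ on those rows. Each nonzero term of $q=\sum_i\Upsilon_{i1}\Upsilon_{i2}$ thus has one factor on the support of $V^*$, with modulus at least some fixed $\eta>0$.

If $q\ne0$, let $q'$ be the sum of the terms having the sign of $q$. In each of these terms, multiply the factor off the support by $1-q/q'\in[0,1]$. This makes the columns orthogonal and moves $\Upsilon$ by at most $|q|/\eta$. Normalizing the two columns gives $\bar V\in\mathcal M_2$. The total change is at most a constant times $\|\Upsilon^{\mathsf T}\Upsilon-I\|$, which proves (4). ∎
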